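\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\renewcommand{\L}{\mathbb L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\e}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\argmin}{\mathop{\mathrm{arg\,min}}}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{center}
{\large\bf Exact adaptive pointwise estimation of a conditional density\\ under an arbitrary design}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
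\noindent{\it Abstract:}
We study the estimation of the conditional density $f(x,\cdot)$ of $Y$ given $X=x$, at a fixed point $x$ and in $\L_2$-norm. We build one estimator, which uses neither the law $\mu$ of $X$ nor the smoothness of $f$, with the following property. For every probability measure $\mu$ and $\mu$-almost every $x$, its maximal risk on every anisotropic H\"older ball is $1+o(1)$ times the minimax risk of a statistician who knows both $\mu$ and the ball. The same holds at every point near which $\mu$ has a density bounded above and below. The exceptional set cannot be removed: at some points, adaptation costs a power of the sample size. Two oracle inequalities of independent interest lead to this result. The first shows that, at almost every point, the Goldenshluger--Lepski method works without its commutation assumption, up to a subpolynomial factor. The second shows that arbitrary estimators of $f(x,\cdot)$ can be selected by hold-out at the point $x$, with leading constant one and a remainder polynomially smaller than the minimax risk.
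\end{quotation}

\section{Introduction}
\subsection{Motivation}
Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$. The covariate $X\in\R^{d_1}$ has law $\mu$, called the design. Given $X=u$, the response $Y\in I=[0,1]^{d_2}$ has density $f(u,\cdot)$. A point $x$ and an exponent $q\ge1$ are fixed, and an estimator $T$ with values in $\L_2(I)$ has risk
$$R_x(T,f)=\big(\E\|T-f(x,\cdot)\|_2^q\big)^{1/q}.$$
Bertin, Lacour and Rivoirard \cite{BLR} studied this risk with approximate Bayesian computation in mind. There $Y$ is a parameter, $X$ is a simulated data set, and only the posterior at the observed value $x$ matters. They showed that the Goldenshluger--Lepski methodology (GLM, see \cite{KLP,GL08,GL11}) attains the minimax rate on anisotropic H\"older balls, without the logarithmic factor paid for adaptive estimation of a single number \cite{Lepski,BrownLow}. They assume that $\mu$ has a density $f_X$ bounded above and below near $x$, and they measure the effect of $f_X(x)$ up to constants. Their work leads to three questions.
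\begin{enumerate}
\item Is adaptation possible without assumptions on the design? Simulated summary statistics may be discrete, lie on an unknown surface, or have a very irregular density.
\item What is the exact price of not knowing the smoothness and the design?
\item Can one compete with the true risk at $x$ of the best estimator in an arbitrary family? The oracle inequalities of \cite{BLR} concern linear smoothers. They have a leading constant larger than one and involve the largest bias in a neighborhood of $x$.
\end{enumerate}

On the first question, pointwise regression has been treated for degenerate univariate designs by Ga\"iffas \cite{Gaiffas} and by Chichignoud and Lederer \cite{CL}, and for Lipschitz functions under a local dimension condition by Kpotufe \cite{Kpotufe}. Bertin and Klutchnikoff \cite{BK} consider isotropic densities on known domains with singular boundaries. Nguyen, Lacour and Rivoirard \cite{NLR} adapt to irrelevant covariates, with a design density bounded below. Anisotropy raises a specific obstacle. The GLM needs smoothing operators that commute, whereas for $d_1\ge2$ the projections in $\L_2(\mu)$ associated with two grids do not commute in general, even if $f_X$ is smooth and positive.

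The other two questions are well understood for integrated risks. Efromovich \cite{Efro} obtains sharp constants for conditional densities in Sobolev and analytic classes, and aggregation gives oracle inequalities with constant one, hence sharp adaptation \cite{RT,Gold}. At a point, the closest result we know is that of Izbicki, Lee and Pospisil \cite{ILP}. They validate bounded smooth candidates on $B$ observations falling in a given window of size $\epsilon$, and bound the excess \emph{squared} loss by a term of order $\epsilon^\beta+B^{-1/2}$, where $\beta$ is a H\"older exponent. In general this is not negligible compared with the squared minimax risk.

\subsection{Strategy and contributions}
Let $R_n^*(\mu,x,\theta)$ be the minimax risk on the H\"older ball $\cF_\theta$ when $\mu$ and $\theta$ are known. Our main result, Theorem~\ref{th:main}, provides an estimator $\hat f$, free of $\mu$ and $\theta$, such that for every $\mu$, for $\mu$-almost every $x$, and for all $\theta$,
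\begin{equation}\label{eq:intro}
\lim_{n\to\infty}\frac{\sup_{f\in\cF_\theta}R_x(\hat f,f)}{R_n^*(\mu,x,\theta)}=1 .
\end{equation}
The dimensions and the orders of smoothness are arbitrary. The limit also holds at every point satisfying the design assumptions of \cite{BLR}. In a well-specified Bayesian model the observed value is drawn from $\mu$, so \eqref{eq:intro} holds with probability one. It cannot hold everywhere: Theorem~\ref{th:bad} gives a uniform design on a planar set and a point where every estimator loses a power of $n$. To our knowledge, \eqref{eq:intro} is new for the uniform design on a cube, and for general designs it is new even with $n^{o(1)}$ in place of $1$.

The proof has three parts. We first solve scalar regression at almost every point, up to a factor $n^{o(1)}$ (Theorem~\ref{th:reg}). Commutation is replaced by a theorem on linear dependencies in graphs of large average degree. Next, comparing two candidates for $f(x,\cdot)$ requires only one linear functional of $f(x,\cdot)$. This is a scalar regression problem, and it is polynomially easier than estimating the whole density. The gap absorbs the factor $n^{o(1)}$ and gives a hold-out rule with a negligible remainder (Theorem~\ref{th:hold} and Corollary~\ref{cor:box}). Finally, we apply this rule to estimators that are minimax for the observed design points. A simulation argument shows that these are as good as estimators that know $\mu$.

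The results are asymptotic, and $\hat f$ is not meant as a practical algorithm. We determine $R_n^*$ explicitly only up to a factor $n^{o(1)}$. Its exact value is not needed for \eqref{eq:intro}.

\subsection{Overview and notations}
Section~\ref{sec:meth} presents two selection principles, and Section~\ref{sec:ass} describes the classes and the points we consider. Sections~\ref{sec:reg} and \ref{sec:hold} contain the oracle inequalities, and Section~\ref{sec:rates} the minimax results. Proofs are in Section~\ref{sec:proofs} and in the Appendix.

We set $d=d_1+d_2$ and
$$\ell=\lceil\log_2n\rceil,\qquad \delta=1/\ell,\qquad \Lambda=\exp(\ell^{3/4})=n^{o(1)},\qquad
\cH=\{2^{-j}:\ j\in\mathbb N,\ \log_2\ell\le j\le\ell^2\}^{d_1}.$$
For $h\in(0,\infty)^{d_1}$, let $V_h(x)=\prod_i[x_i-h_i,x_i+h_i]$, $\mu_h(x)=\mu(V_h(x))$ and $\vol(h)=\prod_ih_i$. Let $\mathcal P$ be the space of polynomials on $\R^{d_1}$ of degree at most $\ell^{1/d_1}-1$ in each variable, so that $\dim\mathcal P\le\ell$. The bias of a bounded function $g$ on $\R^{d_1}$ is measured by
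$$B_h(g)=\sup_{u\in\R^{d_1}}\ \inf_{P\in\mathcal P}\ \sup_{V_h(u)}|g-P|+2^{d_1+1-\ell}\|g\|_\infty .$$
For a conditional density, $B_h(f)$ is the supremum of $B_h\big(\int f(\cdot,y)e(y)dy\big)$ over $\|e\|_2\le1$. All these objects depend on $n$ only through $\ell$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the sum of absolute values. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Positive constants $c,C$ and the meaning of ``$n$ large'' may depend on $d_1,d_2,q,\theta,\mu,x$, but never on $f$.

\section{Methodology}\label{sec:meth}
\subsection{Selection of a bandwidth}
Suppose that a number $g(x)$ is estimated by a finite family $(\hat g_{h,h'})$ such that, for all $h,h'$,
\begin{equation}\label{eq:pair}
|\hat g_{h,h'}-g(x)|\le\min\{\beta(h),\beta(h')\}+\max\{\sigma(h),\sigma(h')\},
\end{equation}
where $\sigma\ge0$ is known and $\beta\ge0$ is not. In the spirit of the GLM, set
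\begin{equation}\label{eq:GL}
A(h)=\max_{h'}\big\{|\hat g_{h,h'}-\hat g_{h,h}|-2\sigma(h)-\sigma(h')\big\}_+,\qquad \hat h=\argmin_h\{A(h)+\sigma(h)\}.
\end{equation}
By \eqref{eq:pair}, $A(h)\le2\beta(h)$. Passing through $\hat g_{\hat h,h}$, we get for every $h$
\begin{equation}\label{eq:or1}
|\hat g_{\hat h,\hat h}-g(x)|\le A(\hat h)+3\sigma(\hat h)+2\sigma(h)+\beta(h)\le7\beta(h)+5\sigma(h).
\end{equation}

\subsection{Selection of a density}
Let $T_1,\dots,T_M\in\L_2(I)$. Put $e_{jk}=(T_k-T_j)/\|T_k-T_j\|_2$, with $0/0=0$, and $g_{jk}(u)=\int f(u,y)e_{jk}(y)dy$. Suppose that $|\hat g_{jk}-g_{jk}(x)|\le\rho$ for all $j,k$. We use the rule of Goldenshluger \cite[Section 3.4]{Gold}:
\begin{equation}\label{eq:sel}
S_j=\max_k\Big\{\hat g_{jk}-\tfrac12\langle e_{jk},T_j+T_k\rangle\Big\},\qquad\hat\jmath=\argmin_jS_j .
\end{equation}
With $D_j=\|T_j-f(x,\cdot)\|_2$, the term in braces is within $\rho$ of $(D_j^2-D_k^2)/(2\|T_k-T_j\|_2)$. If $j^*$ minimizes $D_j$, then $S_{\hat\jmath}\le S_{j^*}\le\rho$. Hence $D_{\hat\jmath}^2-D_{j^*}^2\le4\rho\|T_{\hat\jmath}-T_{j^*}\|_2\le4\rho(D_{\hat\jmath}+D_{j^*})$, that is
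\begin{equation}\label{eq:or2}
D_{\hat\jmath}\le\min_jD_j+4\rho .
\end{equation}

\subsection{Discussion}
Since $g_{jk}$ is the regression function of $e_{jk}(Y)$ on $X$, the first rule supplies the input of the second. Everything therefore rests on \eqref{eq:pair}, which asks for one estimator suited to two bandwidths at once. Estimators attached to pairs of classes were used in a similar way by Cai and Low \cite{CaiLow}. If the smoothing operators $\cK_h$ commute, one can use $\cK_h+\cK_{h'}-\cK_h\cK_{h'}$, because its bias factors as $(\mathrm{Id}-\cK_h)(\mathrm{Id}-\cK_{h'})g$ in either order. For a general design no such formula is available, so we ask directly for suitable weights.

\begin{definition}
Let $u_1,\dots,u_N\in\R^{d_1}$. A vector $w\in\R^N$ is \emph{$(h,h')$-admissible at $x$} if $|w|_1\le\Lambda$ and, for all bounded continuous $g$,
$$\Big|\sum_iw_ig(u_i)-g(x)\Big|\le\Lambda\min\{B_h(g),B_{h'}(g)\}.$$
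We then say that the points $u_1,\dots,u_N$ \emph{carry} admissible weights.
\end{definition}
This condition is convex in $w$ and closed in $(w,x,u_1,\dots,u_N)$. It is preserved by adding points with zero weight, and by translating $x$ and the $u_i$ together.

\section{Assumptions}\label{sec:ass}
Let $\theta=(\alpha,L)\in\Theta=(0,\infty)^d\times(1,\infty)^d$, and let $k_i$ be the largest integer strictly below $\alpha_i$. For a function $g$ on $\R^{d_1}\times I$, let $\|g\|_\theta$ be the smallest $\lambda$ such that, for each $i\le d$, every restriction $G$ of $g$ to a line parallel to the $i$th axis satisfies
$$|G^{(j)}|\le\lambda L_i\quad(0\le j\le k_i),\qquad|G^{(k_i)}(z)-G^{(k_i)}(z')|\le\lambda L_i|z-z'|^{\alpha_i-k_i}.$$
The class $\cF_\theta$ consists of the conditional densities with $\|f\|_\theta\le1$. These are the H\"older conditions of \cite{BLR}. The restriction $L_i>1$ means that $\|1\|_\theta<1$; without it the class has at most one element.

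No assumption is made on $\mu$. We work at the following points.
\begin{definition}
A point $x$ is \emph{regular} for $\mu$ if, for all large $\ell$ and all $h,h'\in\cH$:
\begin{itemize}
\item[$(R_1)$] If $h\le h'$ coordinatewise, then $\Lambda\,\mu_h(x)/\vol(h)\ge\max\{1,\mu_{h'}(x)/\vol(h')\}$.
\item[$(R_2)$] If $N\le2^\ell$ is a power of two and $N\min\{\mu_h(x),\mu_{h'}(x)\}\ge\Lambda^2$, then $N$ independent draws from $\mu$ carry $(h,h')$-admissible weights at $x$ with probability at least $1/2$.
\end{itemize}
\end{definition}

\begin{proposition}\label{pr:regular}
Let $\mu$ be any Borel probability measure on $\R^{d_1}$.
\begin{itemize}
\item[(i)] $\mu$-almost every point is regular.
\item[(ii)] If $\mu$ has a density bounded away from $0$ and $\infty$ on a neighborhood of $x$, then $x$ is regular.
\end{itemize}
\end{proposition}
The difficult part is $(R_2)$. Each of the boxes $V_h(x)$ and $V_{h'}(x)$ contains many observations, but their intersection may contain none.

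\section{Regression rules}\label{sec:reg}
\subsection{Regression estimator}
Fix a set $\cI\subset\{1,\dots,n\}$ with at least $n/\ell$ elements. We observe real responses $(Z_i)_{i\in\cI}$ which, given the covariates, are independent with means $g(X_i)$. Let $K\ge1$. Let $N_h$ be the number of $i\in\cI$ with $X_i\in V_h(x)$, and let $\hat\cH=\{h\in\cH:N_h\ge\Lambda^3\}$. For $h,h'\in\hat\cH$, let $w$ be the $(h,h')$-admissible vector of smallest Euclidean norm carried by $(X_i)_{i\in\cI}$, or $w=0$ if there is none. Writing $[z]_\lambda$ for the projection of $z$ on $[-\lambda,\lambda]$, we set
$$\hat g_{h,h'}=\sum_{i\in\cI}[w_iZ_i]_{|w|/\sqrt K},\qquad\sigma(h)=\Lambda^4\sqrt{K/N_h}.$$
The truncation follows an idea of Catoni \cite{Catoni}. We select $\hat h\in\hat\cH$ by \eqref{eq:GL} and put $\hat g=[\hat g_{\hat h,\hat h}]_\Lambda$, or $\hat g=0$ if $\hat\cH$ is empty.

\subsection{Oracle inequality for regression rules}
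\begin{theorem}\label{th:reg}
Let $x$ be regular for $\mu$. For $n$ large there is an event $\Omega$, depending only on $(X_i)_{i\in\cI}$, with $\P(\Omega)\ge1-e^{-\ell^2}$ and the following property. Let $g$ be continuous with $\|g\|_\infty\le\Lambda$, and let the conditional second moments of the $Z_i$ be at most $\Lambda-1$. Then on $\Omega$, with probability at least $1-2|\cH|^2e^{-K}$ given the covariates,
$$|\hat g-g(x)|\le\Lambda^5\min_{h\in\cH}\bigg\{B_h(g)+\sqrt{\frac K{n\mu_h(x)}}\bigg\}.$$
\end{theorem}
With $K=\ell^2$, this is the usual anisotropic bias-variance tradeoff up to a factor $n^{o(1)}$. The design enters only through the masses of boxes, with no condition on Gram matrices. The exceptional set of points does not depend on $g$, which is what a minimax statement at a given point requires.

\section{Hold-out rules}\label{sec:hold}
\subsection{Hold-out estimator}
Let $T_1,\dots,T_M$ be arbitrary, possibly randomized, estimators computed from the observations outside $\cI$. For each pair $(j,k)$, let $\hat g_{jk}$ be the estimator of Section~\ref{sec:reg} with $Z_i=e_{jk}(Y_i)$ and $K=2\log M+\ell^2$. The hold-out estimator is $T_{\hat\jmath}$, with $\hat\jmath$ given by \eqref{eq:sel}.

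\subsection{Oracle inequality for hold-out rules}
\begin{theorem}\label{th:hold}
Let $x$ be regular for $\mu$, let $n$ be large, and let $f$ be continuous with $\|f\|_\infty\le\Lambda-1$. On the event $\Omega$ of Theorem~\ref{th:reg}, with probability at least $1-e^{-\ell^2/2}$ given the covariates and the candidates,
$$\|T_{\hat\jmath}-f(x,\cdot)\|_2\le\min_{j\le M}\|T_j-f(x,\cdot)\|_2+4\rho_n(f,M),$$
where
$$\rho_n(f,M)=\Lambda^5\min_{h\in\cH}\bigg\{B_h(f)+\sqrt{\frac{2\log M+\ell^2}{n\mu_h(x)}}\bigg\}.$$
\end{theorem}
The oracle is the true loss at $x$. The remainder contains no bandwidth in the variable $y$, and this is why it will be negligible.

\section{Rates of convergence and exact adaptation}\label{sec:rates}
We write $R_n^*(\mu,x,\theta)=\inf_T\sup_{f\in\cF_\theta}R_x(T,f)$, where $T$ is based on $n$ observations and may depend on $\mu$ and $\theta$. By Jensen's inequality, allowing randomized estimators does not change minimax risks. Set
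$$a=\sum_{i\le d_1}\frac1{\alpha_i},\qquad b=\sum_{i>d_1}\frac1{\alpha_i},\qquad W_t=\prod_{i\le d_1}\big[x_i-t^{1/\alpha_i},x_i+t^{1/\alpha_i}\big],$$
$$r_n=\inf\{t>0:\ n\mu(W_t)t^{2+b}\ge1\}.$$

\subsection{Lower bounds}
\begin{theorem}\label{th:rate}
If $x$ is regular for $\mu$ and $\theta\in\Theta$, then $c\,r_n\le R_n^*(\mu,x,\theta)\le\Lambda^7r_n$ for $n$ large.
\end{theorem}
In case (ii) of Proposition~\ref{pr:regular}, $r_n$ is of order $n^{-1/(2+a+b)}$, which is the rate of \cite{BLR}. The next result shows that some points must be excluded.

\begin{theorem}\label{th:bad}
Let $d_1=2$, $d_2=1$ and $x=0$. Let $\mu$ be uniform on the union of $H=\{0\le u_1\le1/2,\ 0\le u_2\le u_1^2\}$ and its mirror image in the diagonal. Let $\theta$ and $\theta'$ have smoothness $(1,\frac12,1)$ and $(\frac12,1,1)$, with all $L_i=2$. Then $R_n^*(\mu,x,\theta)=R_n^*(\mu,x,\theta')\le Cn^{-1/6}$, whereas every estimator $T$ satisfies
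$$\sup_{f\in\cF_\theta\cup\cF_{\theta'}}R_x(T,f)\ge c\,n^{-1/8}.$$
\end{theorem}

\subsection{Upper bound for hold-out rules}
\begin{cor}\label{cor:box}
Let $x$ be regular for $\mu$ and $\theta\in\Theta$. Assume that $M$ and all $\|T_j\|_2$ are bounded by a fixed power of $n$. Then for $n$ large and all $f\in\cF_\theta$,
$$R_x(T_{\hat\jmath},f)\le\min_{j\le M}R_x(T_j,f)+n^{-c}R_n^*(\mu,x,\theta).$$
\end{cor}
The candidates may use all but a fraction $1/\ell$ of the sample. They may be kernel rules, neural posterior estimators, or rejection samplers based on different summary statistics. Under the design assumptions of \cite{BLR}, the remainder $\rho_n(f,M)$ is at most $n^{-1/(2+a)+o(1)}$, the rate of scalar regression.

\subsection{Exact upper bound}
For a class $\cF$ and fixed points $u_1,\dots,u_k$, let $R^*(u_1,\dots,u_k;\cF)$ be the minimax risk for estimating $f(x,\cdot)$ from independent $Y_i\sim f(u_i,\cdot)$. Put $n_1=n-\lceil\delta n\rceil$.

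Consider the cubes $Q=\prod_{i\le2d}(j_i/n,(j_i+1)/n]$, with integers $j_i$, that are contained in $(1/\ell,\ell]^d\times(1,\ell]^d$. There are at most $(n\ell)^{2d}$ of them. Let $\cF_Q=\bigcup_{\theta\in Q}\cF_\theta$. Let $T_Q$ be an estimator based on the first $n_1$ observations, with $\|T_Q\|_2\le\sqrt\ell$, whose maximal risk on $\cF_Q$ given the covariates is at most
$$R^*(X_1,\dots,X_{n_1};\cF_Q)+1/n .$$
The norm constraint costs nothing, by projection. A measurable choice exists because $\cF_Q$ is uniformly equicontinuous, so that one rule can serve on each cell of a fine countable partition of the set of designs.

We define $\hat f$ as the hold-out estimator selected among the $T_Q$ with $\cI=\{n_1+1,\dots,n\}$. It depends only on the data, on $x$ and on $q$.

\begin{theorem}\label{th:main}
Let $\mu$ be any probability measure on $\R^{d_1}$. At every regular point $x$, hence at $\mu$-almost every $x$, we have for all $\theta\in\Theta$ and $n$ large
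$$\sup_{f\in\cF_\theta}R_x(\hat f,f)\le\Big(1+\frac C{\log n}\Big)R_n^*(\mu,x,\theta).$$
\end{theorem}

In \cite{BLR}, the number $nf_X(x)$ is interpreted as an effective sample size. Our proof shows that this interpretation is asymptotically exact.
\begin{cor}\label{cor:eff}
Suppose that $\mu$ has a density $f_X$ near $x$, which is continuous and positive at $x$. Let $\nu$ be uniform on the unit cube centered at $x$. Then for all $\theta\in\Theta$,
$$R_n^*(\mu,x,\theta)\sim R^*_{\lceil nf_X(x)\rceil}(\nu,x,\theta).$$
\end{cor}

\section{Proofs}\label{sec:proofs}
Section~\ref{sec:p1} proves Proposition~\ref{pr:regular}, Section~\ref{sec:p2} the oracle inequalities, Section~\ref{sec:p3} the rates, and Section~\ref{sec:p4} the exact bound. We first state five technical lemmas, which are proved in the Appendix. In them $\theta$ is fixed and $n$ is large. We write $r=r_n$ and $\underline\alpha=\min(1,\alpha_1,\dots,\alpha_d)$. Let $\cF_\theta^+$ be the set of continuous conditional densities within $n^{-3/4}$, in supremum norm, of some element of $\cF_\theta$. Fix a smooth $\chi:\R^{d_1}\to[0,1]$ supported in $[-\frac12,\frac12]^{d_1}$ with $\chi(0)=1$, and set $\chi_t(u)=\chi\big(((u_i-x_i)t^{-1/\alpha_i})_i\big)$.

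\begin{lemma}\label{le:approx}
For $f\in\cF_\theta^+$ and $h\in\cH$, $B_h(f)\le C(n^{-3/4}+\sum_{i\le d_1}h_i^{\alpha_i})$. For $0<s\le t\le1$, the class $\cF_\theta$ contains an $s$-net for the supremum norm on $W_t\times I$ with log-cardinality at most $C(t/s)^as^{-b}\log(2/s)$.
\end{lemma}

\begin{lemma}\label{le:mass}
Let $x$ be regular. Then $n^{-1/2}\le r\le n^{-1/(3+a+b)}$, and $n\mu(W_t)\le C\Lambda(t/r)^ar^{-2-b}$ for $r\le t\le\sqrt r$. For $f\in\cF_\theta^+$ and $0\le\gamma\le1/2$,
\begin{equation}\label{eq:rho}
\rho_n(f,M)\le C\Lambda^6\,r\,\Big\{r^\gamma+\sqrt{(\log M+\ell^2)\,r^{b-a\gamma}}\Big\}.
\end{equation}
In particular, if $\log M\le r^{-b+c_1}$ for a fixed $c_1\in(0,b)$, then $\rho_n(f,M)\le n^{-c}r$.
\end{lemma}

\begin{lemma}\label{le:glue}
Let $0<s\le t\le1$ and $f_0,f_1\in\cF_\theta$, and suppose that $g=f_1-f_0$ satisfies $|g|\le s$ on $W_t\times I$. Then
$$\|\chi_tf_1+(1-\chi_t)f_0\|_\theta\le1+C(s/t)^c.$$
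Moreover, if $\xi\le1$ and $u,u'\in W_t$ satisfy $|u_i-u_i'|\le\xi s^{1/\alpha_i}$ for all $i$, then $|g(u,y)-g(u',y)|\le Cs\,\xi^{\underline\alpha}$.
\end{lemma}

\begin{lemma}\label{le:cube}
The cube $Q$ containing $\theta$ satisfies $\cF_\theta\subset\cF_Q\subset\cF_\theta^+$.
\end{lemma}

\begin{lemma}\label{le:list}
Let $P\ll P_0$ be probability measures with $\int(dP/dP_0)^2dP_0\le e^K$, and let $0\le F\le F_{\max}$ be measurable. If $Z_1,\dots,Z_M$ are independent with law $P_0$, then $\E\min_jF(Z_j)\le\int FdP+F_{\max}e^K/M$.
\end{lemma}

\subsection{Proofs for regular points}\label{sec:p1}
The grids associated with $h$ and $h'$ define a bipartite graph, whose vertices are the cells and whose edges are the design points. For piecewise constant approximation, a short cycle through an edge gives admissible weights $\pm1$ at that point. The next result is a substitute for short cycles that works for polynomials.

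\begin{proposition}\label{pr:graph}
Let $\ell$ exceed an absolute constant and let $p\le\ell$. Consider a bipartite multigraph with vertex set $\mathcal V\neq\emptyset$ and edge set $E$, where $\Lambda|\mathcal V|\le|E|\le2^{\ell+1}$. To each edge $e$ and each of its endpoints $v$, attach $\phi_{v,e}\in\R^p$ with $1\le|\phi_{v,e}|^2\le\ell$. Then there are $e_0\in E$ and $z\in\R^E$ such that $z_{e_0}=1$ and
$$|z|_1+2^\ell\sum_{v\in\mathcal V}\Big|\sum_{e\ni v}z_e\phi_{v,e}\Big|\le\Lambda .$$
\end{proposition}
We pass to an extremal subgraph and bound the average $\ell_1$-norm of the columns of a projection matrix. For graph Laplacians, such a bound is the localization theorem of Schild, Rao and Srivastava \cite{SRS}. The extremal subgraph is a variant of the maximal graphs of Tomon \cite{Tomon}, with a determinant potential as in Dunagan and Vempala \cite{DV}. Step~2 adapts an idea of Arora, Barak and Steurer \cite{ABS}.

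\subsubsection{Proof of Proposition~\ref{pr:graph}}
Set $\tau=2^{-\ell}$, $\gamma=\ell^{-1/3}$, $\kappa=3\ell^2$, $\e=\exp(-3\ell^{2/3})$ and $k=\lceil\ell^{2/3}\rceil$.

\medskip\noindent\emph{Step 1: an extremal subgraph.} For $F\subset E$, let
$$\Sigma_v(F)=\tau^2\mathrm{Id}+\sum_{e\in F,\,e\ni v}\phi_{v,e}\phi_{v,e}^\top,\qquad\Psi(F)=\sum_v\log\det\big(\tau^{-2}\Sigma_v(F)\big).$$
A vertex met by $F$ contributes between $1$ and $p\log(1+\ell2^{3\ell+1})\le\kappa$ to $\Psi(F)$, and the other vertices contribute $0$. Choose a nonempty $F$ maximizing $|F|/\Psi(F)^{1+\gamma}$. Keep only these edges and the $V$ vertices that they meet. Write $\Sigma_v=\Sigma_v(F)$, $\Psi=\Psi(F)\ge V$ and $D=|F|/\Psi$. Comparison with $E$ gives
$$D\ge|E|/(\kappa|\mathcal V|)^{1+\gamma}\ge\Lambda\kappa^{-2}2^{-\gamma(\ell+1)}\ge2\ell,\qquad\text{so that}\quad|F|\ge2pV .$$
Let $\omega_{v,e}=\Sigma_v^{-1/2}\phi_{v,e}$. Removing an edge $e$ lowers $\Psi$ by $\Delta=-\sum_{v\in e}\log(1-|\omega_{v,e}|^2)$. By maximality, $1-\Delta/\Psi\ge(1-\Delta/\Psi)^{1+\gamma}\ge1-1/|F|$, so $\Delta\le1/D$. Together with the definition of $\Sigma_v$, this gives
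\begin{equation}\label{eq:lev}
|\omega_{v,e}|^2\le1/D,\qquad\sum_{e\ni v}|\omega_{v,e}|^2\le p .
\end{equation}
Let $W$ be a set of at most $\e V$ vertices. By maximality again, the number of edges inside $W$ is at most
$$|F|(\kappa|W|/\Psi)^{1+\gamma}\le\kappa^2\e^\gamma D|W|.$$
The same holds for all subsets of $W$. By deleting a vertex of smallest degree repeatedly, we can therefore orient the edges inside $W$ so that all out-degrees are at most $2\kappa^2\e^\gamma D$.

\medskip\noindent\emph{Step 2: a bound on matrix powers.} Let $S$ be the symmetric $V\times V$ matrix with entries $S_{vv'}=\sum_e|\omega_{v,e}||\omega_{v',e}|$, the sum being over the edges joining $v$ and $v'$. By \eqref{eq:lev}, $\|S\|\le p\le\ell$. If $\xi$ is supported in a set $W$ as above, then the orientation, \eqref{eq:lev} and the Cauchy--Schwarz inequality give
$$|\xi^\top S\xi|\le2\sum_{e:\,v\to v'}|\omega_{v,e}||\xi_v|\,|\omega_{v',e}||\xi_{v'}|\le2\sqrt{2\kappa^2\e^\gamma p}\;|\xi|^2\le\beta|\xi|^2,\qquad\beta:=\exp(-\ell^{1/3}).$$
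So the submatrix of $S$ indexed by $W$ has norm at most $\beta$.

Now let $\xi$ be any vector with nonnegative entries, and let $\xi'=S\xi$. Take for $W$ the set of $v$ such that $\xi_v>2|\xi|_1/(\e V)$ or $\xi'_v>2|\xi'|_1/(\e V)$. Then $|W|\le\e V$. The part of $\xi$ outside $W$ has Euclidean norm at most $\sqrt{2/(\e V)}\,|\xi|_1$, and likewise for $\xi'$. Thus
$$|S\xi|\le\beta|\xi|+\sqrt{2/(\e V)}\,\big(\ell|\xi|_1+|S\xi|_1\big).$$
We apply this to the columns of $S^j$. Their $\ell_1$-norms form the vector $S^j\mathbf 1$, whose Euclidean norm is at most $\ell^j\sqrt V$. We obtain $\|S^{j+1}\|_F\le\beta\|S^j\|_F+3\e^{-1/2}\ell^{j+1}$. Since $\beta^k\sqrt V\le1$,
\begin{equation}\label{eq:power}
\|S^k\|_F\le1+3k\,\e^{-1/2}\ell^k=\exp\{O(\ell^{2/3}\log\ell)\}.
\end{equation}

\medskip\noindent\emph{Step 3: the linear dependency.} Define a matrix $U$ with one block $U_v$ of $p$ columns for each vertex. It has one row for each $e\in F$, equal to $\omega_{v,e}^\top$ in the blocks of the two endpoints of $e$ and to zero elsewhere. It has $p$ further rows for each vertex $v$, equal to $\tau\Sigma_v^{-1/2}$ in block $v$ and to zero elsewhere. The number of rows is $m=|F|+pV\le3|F|/2$.

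We have $U_v^\top U_v=\mathrm{Id}$. So the blocks of $G=U^\top U-\mathrm{Id}$ satisfy $\|G_{vv'}\|_F\le S_{vv'}$, and therefore $\|G^k\|_F\le\|S^k\|_F$. Let $J=\mathrm{Id}-UU^\top$, and let $\Pi$ be the orthogonal projection on the kernel of $U^\top$. The singular value decomposition of $U$ shows that $\|J^k-\Pi\|_F\le\|G^k\|_F$.

Let $\bar U$ be the matrix of absolute values of the entries of $U$. Each row meets at most two blocks and $\|U_v\|_F^2=p$, so $\|\bar U\|^2\le2p$. The entries of $J^k$ are dominated in absolute value by those of $(\mathrm{Id}+\bar U\bar U^\top)^k$. By \eqref{eq:power}, for $\ell$ large,
$$\sum_{i,j}|\Pi_{ij}|\le m(1+2\ell)^k+m\|S^k\|_F\le\Lambda|F|/2 .$$
On the other hand, $\mathrm{Id}-\Pi$ is a projection of rank at most $pV$, so $\sum_{e\in F}\Pi_{ee}\ge|F|-pV\ge|F|/2$. Hence some $e_0\in F$ has $\Pi_{e_0e_0}>0$ and $\sum_i|\Pi_{ie_0}|\le\Lambda\Pi_{e_0e_0}$.

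Divide this column by $\Pi_{e_0e_0}$, and call its components $(z_e)_{e\in F}$ and $(\zeta_v)_v$, with $\zeta_v\in\R^p$. It lies in the kernel of $U^\top$, which means that $\sum_{e\ni v}z_e\phi_{v,e}=-\tau\zeta_v$ for each $v$. Extending $z$ by zero outside $F$ ends the proof.\qed

\subsubsection{Proof of Proposition~\ref{pr:regular}}
Let $\mathcal G_h$ be the regular grid of half-open boxes with sides $h_i$. Fix $h,h'$ and a family of at most $2^{\ell+1}$ points $u_i$. Call an index $i$ \emph{bad} if the other points carry no $(h,h')$-admissible weights at $u_i$. We claim that every set $E$ of bad indices satisfies
\begin{equation}\label{eq:count}
|E|\le\Lambda|\mathcal V|,
\end{equation}
where $\mathcal V$ is the disjoint union of the sets of cells of $\mathcal G_h$ and of $\mathcal G_{h'}$ that contain some $u_e$, $e\in E$.

Suppose not. View $e\in E$ as an edge joining the two cells that contain $u_e$. Let $\phi_{v,e}$ be the value at $u_e$ of the tensor Chebyshev basis of $\mathcal P$, rescaled to the cell $v$. Its entries are bounded by $1$ and one of them equals $1$, so Proposition~\ref{pr:graph} provides $e_0$ and $z$. Given $g$, let $P_v\in\mathcal P$ be a best uniform approximation of $g$ on $v$. It is bounded by $2\|g\|_\infty$ on $v$, so by Parseval's identity its coefficient vector satisfies $|c_v|\le2^{d_1+1}\|g\|_\infty$. Then
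$$\Big|\sum_ez_eg(u_e)\Big|\le\sum_{v\in\mathcal G_h}\Big\{\sum_{e\ni v}|z_e|\,|g-P_v|(u_e)+|c_v|\,\Big|\sum_{e\ni v}z_e\phi_{v,e}\Big|\Big\}\le\Lambda B_h(g).$$
The same holds with $h'$. Hence $(-z_e)_{e\ne e_0}$ is admissible at $u_{e_0}$, a contradiction. This proves \eqref{eq:count}.

\medskip\noindent\emph{Proof of (i).} Let $h\le h'$, with $h\in\cH$ and $h'\in\cH\cup\{\mathbf 1\}$. If $x\in v\in\mathcal G_h$, then $v\subset V_h(x)$ and $V_{h'}(x)\subset v+V_{h'}(0)$. A point belongs to at most $4^{d_1}\vol(h')/\vol(h)$ of these enlarged cells. Therefore
$$\int\frac{\mu_{h'}(x)/\vol(h')}{\mu_h(x)/\vol(h)}\,\mu(dx)\le4^{d_1}.$$
The integrand exceeds $\sqrt\Lambda$ on a set of measure at most $4^{d_1}\Lambda^{-1/2}$. The number of pairs is polynomial in $\ell$, and $\mu_{\mathbf 1}(x)>0$ almost everywhere. So the Borel--Cantelli lemma gives $(R_1)$ for almost every $x$ and all large $\ell$.

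Now fix any $h,h'\in\cH$ and a power of two $N\le2^\ell$. Let $\Gamma$ be the set of $x$ with $N\min\{\mu_h(x),\mu_{h'}(x)\}\ge\Lambda^2$. A cell $v\in\mathcal G_h$ that meets $\Gamma$ has $\mu(v+V_h(0))\ge\Lambda^2/N$. So there are at most $4^{d_1}N/\Lambda^2$ such cells, and likewise for $h'$. Draw $X_0,\dots,X_N$ independently from $\mu$. By \eqref{eq:count}, at most $2\cdot4^{d_1}N/\Lambda$ bad indices have their point in $\Gamma$. By exchangeability,
\begin{equation}\label{eq:exch}
\int_\Gamma\P(X_1,\dots,X_N\text{ carry no admissible weights at }x)\,\mu(dx)\le2\cdot4^{d_1}/\Lambda .
\end{equation}
Thus $(R_2)$ fails for $(h,h',N)$ on a set of measure at most $4^{d_1+1}/\Lambda$. The number of triples is polynomial in $\ell$, and we conclude again by Borel--Cantelli.

\medskip\noindent\emph{Proof of (ii).} For $\ell$ large, $c\le\mu_h(x)/\vol(h)\le C$ on $\cH$, which gives $(R_1)$. Let $\nu$ be uniform on a fixed small cube. There is $c_0\in(0,1]$ such that, for every $x'$ in this cube, $\mu$ dominates $c_0$ times the translate of $\nu$ by $x-x'$.

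Let $h,h',N$ be as in $(R_2)$, and let $N'=\lceil c_0N/2\rceil$. The cube meets at most $CN/\Lambda^2$ cells of the two grids. The argument for \eqref{eq:exch} then gives a point $x'$ of the cube at which $N'$ draws from $\nu$ carry admissible weights with probability at least $1-C/\Lambda$. Write $\mu$ as a mixture with weight $c_0$ on the corresponding translate of $\nu$. Since $N\ge\Lambda^2$, at least $N'$ of $N$ draws come from this component, with probability tending to one. Translation invariance yields $(R_2)$.\qed

\subsection{Proofs of the oracle inequalities}\label{sec:p2}
\subsubsection{Proof of Theorem~\ref{th:reg}}
Let $\bar n=|\cI|$. By Chernoff's bound, outside an event of probability $2|\cH|e^{-c\Lambda^3}$, every $h\in\cH$ with $\max\{N_h,\bar n\mu_h(x)\}\ge\Lambda^3$ satisfies
\begin{equation}\label{eq:chern}
\bar n\mu_h(x)/2\le N_h\le2\bar n\mu_h(x).
\end{equation}
Next consider a pair such that $m=\min\{\mu_h(x),\mu_{h'}(x)\}\ge\Lambda^3/(2\bar n)$. Let $N$ be the power of two with $\Lambda^2\le Nm<2\Lambda^2$. The set $\cI$ contains $k\ge\bar nm/(4\Lambda^2)\ge\Lambda/8$ disjoint blocks of size $N$. By $(R_2)$ and Hoeffding's inequality, at least $k/4$ of them carry admissible weights, except with probability $e^{-k/8}$. The average $w$ of these weight vectors is admissible. As their supports are disjoint,
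$$|w|^2\le4\Lambda^2/k\le16\Lambda^4/(\bar nm).$$
Let $\Omega$ be the event that \eqref{eq:chern} holds and that such a $w$ exists for all these pairs. Then $\P(\Omega)\ge1-e^{-\ell^2}$. On $\Omega$, for all $h,h'\in\hat\cH$, the vector defining $\hat g_{h,h'}$ is admissible and has norm at most $\Lambda^3/\sqrt{\min(N_h,N_{h'})}$.

We now condition on the covariates. For all real $z$, $\exp([z]_1)\le1+z+z^2$. So if $w\ne0$ and $\lambda=|w|/\sqrt K$,
$$\E\exp\Big\{\pm\lambda^{-1}\Big(\hat g_{h,h'}-\sum_iw_ig(X_i)\Big)\Big\}\le\exp\{(\Lambda-1)K\}.$$
By Markov's inequality, $|\hat g_{h,h'}-\sum_iw_ig(X_i)|\le\Lambda|w|\sqrt K$ with probability at least $1-2e^{-K}$. This is trivially true if $w=0$. Hence, with the stated probability, \eqref{eq:pair} holds on $\hat\cH$ with $\beta(h)=\Lambda B_h(g)$.

If $\bar n\mu_h(x)\ge2\Lambda^3$, then $h\in\hat\cH$ and $N_h\ge n\mu_h(x)/(2\ell)$, so \eqref{eq:or1} gives the bound for this $h$. Otherwise $\Lambda^5/\sqrt{n\mu_h(x)}\ge2\Lambda\ge|\hat g-g(x)|$.\qed

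\subsubsection{Proof of Theorem~\ref{th:hold}}
Condition on the covariates and the candidates. Each $g_{jk}$ is continuous and bounded by $\|f\|_\infty$, and $\int e_{jk}^2(y)f(u,y)dy\le\|f\|_\infty$. By Theorem~\ref{th:reg}, all errors $|\hat g_{jk}-g_{jk}(x)|$ are at most $\rho_n(f,M)$, except with probability $2M^2|\cH|^2e^{-K}\le e^{-\ell^2/2}$. It remains to apply \eqref{eq:or2}.\qed

\subsection{Proofs for the rates}\label{sec:p3}
\subsubsection{Proof of Theorem~\ref{th:rate} and Corollary~\ref{cor:box}}
Let $t=r/2$, so that $n\mu(W_t)t^{2+b}<1$. Cut $I$ into $D=\prod_{i>d_1}\lceil t^{-1/\alpha_i}\rceil\ge t^{-b}$ equal boxes, using $\lceil t^{-1/\alpha_i}\rceil$ pieces in direction $i$. Fix a nonzero smooth function, bounded by $1$, with integral zero and support in the interior of $I$. Let $\psi_k$ be its copy on the $k$th box, obtained by an affine change of variable. For a small constant $c_0$, the functions
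$$f_\omega(u,y)=1+c_0t\,\chi_t(u)\sum_k\omega_k\psi_k(y),\qquad\omega\in\{0,1\}^D,$$
belong to $\cF_\theta$ and exceed $1/2$. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback divergence between the laws of the samples is at most $2c_0^2nt^2\mu(W_t)/D\le1$. By Assouad's lemma \cite[Theorem 2.12]{Tsy}, every estimator $\hat\omega$ then has $\max_\omega\E|\hat\omega-\omega|_1\ge cD$. Given $T$, let $\hat\omega$ minimize $\|T-f_\omega(x,\cdot)\|_2$. Then
$$\|T-f_\omega(x,\cdot)\|_2\ge ct\sqrt{|\hat\omega-\omega|_1/D}\ge ct\,|\hat\omega-\omega|_1/D,$$
and the lower bound follows.

For the upper bound, apply Theorem~\ref{th:hold} to the sections at $x$ of the net of Lemma~\ref{le:approx} with $s=t=r$. Here $\log M\le C\ell r^{-b}$, and \eqref{eq:rho} with $\gamma=0$ gives $\rho_n\le C\ell\Lambda^6r$. The exceptional event has probability at most $2e^{-\ell^2/2}$, so it contributes less than $1/n$ to the risk.

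In Corollary~\ref{cor:box}, the exceptional event is negligible for the same reason, and $\log M\le r^{-b/2}$. The claim follows from Theorem~\ref{th:hold}, Lemma~\ref{le:mass}, Minkowski's inequality and the lower bound.\qed

\subsubsection{Proof of Theorem~\ref{th:bad}}
The two minimax risks are equal by symmetry. For $\theta$, we have $W_t=[-t,t]\times[-t^2,t^2]$ and $\mu(W_t)\ge ct^3$. Take $t=n^{-1/6}$ and form the histogram, with $\lceil1/t\rceil$ bins, of the $Y_i$ such that $X_i\in W_t$. Its bias is at most $Ct$. Except with exponentially small probability, it averages at least $ct^{-3}$ conditionally independent terms of $\L_2$-norm $\lceil1/t\rceil^{1/2}$. By the Marcinkiewicz--Zygmund inequality in Hilbert space, its risk is at most $Ct$.

For the lower bound, let $\e=n^{-1/8}$, $\psi(y)=y-1/2$ and $G(u_1,u_2)=\min\big(\e,\{\sqrt{|u_2|}-|u_1|\}_+\big)$. Then
$$f=1+G(u_1,u_2)\psi(y)\in\cF_\theta,\qquad f'=1+\big(\e-G(u_2,u_1)\big)\psi(y)\in\cF_{\theta'},$$
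and $\|f(0,\cdot)-f'(0,\cdot)\|_2=\e/\sqrt{12}$. On $H$ we have $G(u_1,u_2)=0$ and $\sqrt{u_1}-u_2\ge\sqrt{u_1}/2$, so $f=f'$ there when $u_1\ge4\e^2$. Symmetrically, $f=f'$ on the mirror image of $H$ when $u_2\ge4\e^2$. The two functions thus differ on a set of covariates of $\mu$-measure at most $C\e^6$. The Kullback divergence between the laws of the samples is at most $Cn\e^8=C$. Every test between them therefore has an error probability bounded below \cite[Theorem 2.2]{Tsy}, which gives the result.\qed

\subsection{Proofs for exact adaptation}\label{sec:p4}
The main step compares the observed design points with a known random design.
\begin{proposition}\label{pr:sim}
Let $x$ be regular for $\mu$, let $\theta\in\Theta$, and let $n$ be large. Let $n'$ be any positive integer, $\mu'$ any probability measure and $\eta\in[0,1/2]$, such that
\begin{equation}\label{eq:dom}
(1-\eta)\,n'\mu'\le(1-4\delta)\,n\mu\qquad\text{as measures on }x+[-\delta,\delta]^{d_1}.
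\end{equation}
Put $\varrho=(1-\eta)(1-\delta)$. Then, with probability at least $1-2e^{-\ell^2/4}$,
$$R^*(X_1,\dots,X_{n_1};\cF_\theta^+)\le\varrho^{-1}R^*_{n'}(\mu',x,\theta)+\delta r .$$
\end{proposition}

\subsubsection{Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:eff}}
Let $f\in\cF_\theta$, and let $Q$ be the cube containing $\theta$. Assume \eqref{eq:dom}. The loss of $T_Q$ is at most $2\sqrt\ell$, so Lemma~\ref{le:cube} and Proposition~\ref{pr:sim} give $R_x(T_Q,f)\le\varrho^{-1}R^*_{n'}(\mu',x,\theta)+2\delta r$. By Corollary~\ref{cor:box} and Theorem~\ref{th:rate},
\begin{equation}\label{eq:final}
R_n^*(\mu,x,\theta)\le\sup_{f\in\cF_\theta}R_x(\hat f,f)\le\varrho^{-1}R^*_{n'}(\mu',x,\theta)+C\delta R_n^*(\mu,x,\theta).
\end{equation}
The choice $(n',\mu',\eta)=(n,\mu,4\delta)$ proves the theorem.

In Corollary~\ref{cor:eff}, $x$ is regular for both $\mu$ and $\nu$. By continuity of $f_X$, \eqref{eq:dom} holds with $n'=\lceil nf_X(x)\rceil$, $\mu'=\nu$ and some $\eta=\eta_n\to0$. It also holds, with another such sequence, when the roles of $(n,\mu)$ and $(n',\nu)$ are exchanged. We apply \eqref{eq:final} in both directions.\qed

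\subsubsection{Proof of Proposition~\ref{pr:sim}}
We shall turn the data into a sample with design $\mu'$, by recycling most responses near $x$ and simulating the others. The correct law for the simulated responses depends on $f$. We replace it by many draws from known laws, as in rejection sampling, and leave the final choice to the hold-out rule. The point is that the logarithm of the number of draws is polynomially smaller than $r^{-b}$.

\medskip\noindent\emph{Step 1: scales.} For a small fixed $\gamma\in(0,1/4]$, set
$$s_0=r^{1+\gamma},\qquad s=r^{1-\gamma^2},\qquad t=r^{1-\gamma^2-\gamma^3},\qquad\xi=(s_0/s)^{1/\underline\alpha}.$$
Then $n^{-3/4}\le s_0\le r\le s\le t\le\sqrt r$, and $W_t\subset x+[-\delta,\delta]^{d_1}$. Let $\mathcal N\subset\cF_\theta$ be the $s$-net of Lemma~\ref{le:approx}. Partition $W_t$ into at most $C(t/s)^a\xi^{-d_1}=Cr^{-O(\gamma)}$ boxes, called cells, with sides at most $\xi s^{1/\alpha_i}$. By Lemmas~\ref{le:approx} and \ref{le:mass},
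$$\log|\mathcal N|\le C\ell\,r^{-b+b\gamma^2-a\gamma^3},\qquad n\mu(W_t)s_0^2\le C\Lambda r^{-b+2\gamma-2a\gamma^2}.$$
Put $c_1=b\gamma^2/4$ and $K_0=r^{-b+2c_1}$. We fix $\gamma$ so small that, for $n$ large, there are at most $1/r$ cells and
\begin{equation}\label{eq:budget}
\log|\mathcal N|\le K_0,\qquad\ell^3n\mu(W_t)s_0^2\le K_0 .
\end{equation}

\medskip\noindent\emph{Step 2: matching.} Let $n_2=n-2\lceil\delta n\rceil\ge(1-3\delta)n$. Draw $X'_1,\dots,X'_{n'}$ independently from $\mu'$, and declare each index \emph{active} independently with probability $1-\eta$. In each cell, match as many active points $X'_j$ as possible with distinct points $X_{\pi(j)}$, $\pi(j)\le n_2$, by a rule that ignores the responses. An unmatched active index with $X'_j\in W_t$ is an \emph{orphan}.

For a cell $v$, let $A'$ be the number of active points and $A$ the number of $X_i$, $i\le n_2$, that it contains. Define $\lambda$ by $e^\lambda=(1-3\delta)/(1-4\delta)$, so that $\lambda\ge\delta$. By \eqref{eq:dom},
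$$\E e^{\lambda(A'-A)}\le\exp\big\{n\mu(v)\big[(1-4\delta)(e^\lambda-1)-(1-3\delta)(1-e^{-\lambda})\big]\big\}=1 .$$
So a cell has more than $\ell^3$ orphans with probability at most $e^{-\ell^2}$. Let $\Omega'$ be the event that there are at most $\ell^3/r$ orphans and at most $2n\mu(W_t)$ matched indices. Since $n\mu(W_t)\ge r^{-2}$, a union bound and Chernoff's bound give $\P(\Omega')\ge1-e^{-\ell^2/2}$.

Set $\lambda_j=(1-\delta)\chi_t(X'_j)$ if $j$ is matched, and $\lambda_j=0$ otherwise. Independently for each $j$, put $Y'_j=Y_{\pi(j)}$ with probability $\lambda_j$. The remaining responses $Y_j'$ are called \emph{free}.

\medskip\noindent\emph{Step 3: an ideal completion.} Let $f\in\cF_\theta^+$ be the true conditional density. Choose $f_1\in\cF_\theta$ with $\|f-f_1\|_\infty\le n^{-3/4}$, and $f_0\in\mathcal N$ with $|f_1-f_0|\le s$ on $W_t\times I$. Let
$$f^\circ=(1-\delta)\big(\chi_tf_1+(1-\chi_t)f_0\big)+\delta,\qquad f'=(1-\eta)f^\circ+\eta .$$
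By Lemma~\ref{le:glue}, $\|f^\circ\|_\theta\le(1-\delta)(1+n^{-c})+\delta\|1\|_\theta\le1$. So $f'\in\cF_\theta$, and $f'(x,\cdot)=\varrho f_1(x,\cdot)+1-\varrho$.

Suppose that the free responses are drawn independently, with density $\varphi_j=1$ if $j$ is inactive and
$$\varphi_j=\frac{f^\circ(X'_j,\cdot)-\lambda_jf(X_{\pi(j)},\cdot)}{1-\lambda_j}$$
if $j$ is active. Terms containing $\pi(j)$ are absent when $j$ is unmatched. Each $\varphi_j$ has integral one, and Step~4 shows that it is nonnegative. Given all covariates and the set of active indices, the $Y'_j$ are then independent, with density $f^\circ(X'_j,\cdot)$ for active $j$ and $1$ for inactive $j$. Hence, for every value of $\mathbf X=(X_1,\dots,X_{n_1})$, the pairs $(X'_j,Y'_j)$ are i.i.d.\ with design $\mu'$ and conditional density $f'$.

Let $T^*$ be an estimator for this experiment, with $\|T^*\|_2\le\sqrt{L_1}$ and maximal risk on $\cF_\theta$ at most $R^*_{n'}(\mu',x,\theta)+1/n$. Put $T=(T^*-1+\varrho)/\varrho$. Its loss is bounded by a constant. On the ideal completion,
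\begin{equation}\label{eq:ideal}
\E\big[\|T-f(x,\cdot)\|_2^q\,\big|\,\mathbf X\big]^{1/q}\le\varrho^{-1}R^*_{n'}(\mu',x,\theta)+Cn^{-3/4}.
\end{equation}

\medskip\noindent\emph{Step 4: feasible completions.} Let $\varphi_j^0=1$ for inactive $j$, and for active $j$ let
$$\varphi^0_j=\frac{(1-\delta)f_0(X'_j,\cdot)+\delta-\lambda_jf_0(X_{\pi(j)},\cdot)}{1-\lambda_j}.$$
This depends on $f$ only through $f_0$. The numerator is at least $\delta/2$, because $\lambda_j\le1-\delta$ and the diameter of $W_t$ is at most $n^{-c}$. So $\varphi_j^0$ is a density for every $f_0\in\mathcal N$.

With $g=f_1-f_0$, the numerators of $\varphi_j$ and $\varphi_j^0$ differ, for matched $j$, by
$$\lambda_j\big\{g(X'_j,\cdot)-g(X_{\pi(j)},\cdot)-(f-f_1)(X_{\pi(j)},\cdot)\big\}.$$
This is at most $Cs_0$ in absolute value, by Lemma~\ref{le:glue}. They differ by at most $s$ for an orphan, and they agree in all other cases. Thus $|\varphi_j/\varphi_j^0-1|$ is at most $C\ell s_0$, $2\ell s$ and $0$ respectively. In particular $\varphi_j\ge0$. On $\Omega'$, by \eqref{eq:budget},
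$$\log\prod_{j\text{ free}}\int\frac{\varphi_j^2}{\varphi_j^0}\le\sum_j\Big\|\frac{\varphi_j}{\varphi_j^0}-1\Big\|_\infty^2\le C\ell^2\big(n\mu(W_t)s_0^2+\ell^3s^2/r\big)\le K_0 .$$

For each $f_0\in\mathcal N$, draw $\lceil e^{K_0+\ell^2}\rceil$ independent completions from the densities $\varphi_j^0$, and compute $T$ on each of them. This yields candidates $T_1,\dots,T_M$. They are built from the first $n_2$ observations without knowledge of $f$, and $\log M\le r^{-b+c_1}$. On $\Omega'$, we apply Lemma~\ref{le:list} to the draws associated with the element $f_0$ of Step~3, conditionally on everything except the free responses. With \eqref{eq:ideal}, this gives
$$\E\Big[\min_j\|T_j-f(x,\cdot)\|_2^q\,\Big|\,\mathbf X\Big]^{1/q}\le\varrho^{-1}R^*_{n'}(\mu',x,\theta)+Cn^{-3/4}+C\big(e^{-\ell^2}+\P(\Omega'^c\mid\mathbf X)\big)^{1/q}.$$

\medskip\noindent\emph{Step 5: selection.} We select among these candidates with $\cI=\{n_2+1,\dots,n_1\}$. By Lemma~\ref{le:mass}, $\rho_n(f,M)\le n^{-c}r$. Consider the set of $\mathbf X$ for which the event $\Omega$ of Theorem~\ref{th:reg} holds and $\P(\Omega'^c\mid\mathbf X)\le e^{-\ell^2/4}$. This set does not depend on $f$, and by Markov's inequality its probability is at least $1-2e^{-\ell^2/4}$. On it, Theorem~\ref{th:hold} bounds the conditional risk of $T_{\hat\jmath}$, for all $f\in\cF_\theta^+$, by
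$$\varrho^{-1}R^*_{n'}(\mu',x,\theta)+Cn^{-3/4}+4n^{-c}r\le\varrho^{-1}R^*_{n'}(\mu',x,\theta)+\delta r .$$
For fixed $\mathbf X$, $T_{\hat\jmath}$ is a randomized estimator in the fixed design experiment, and the result follows. No threshold on $n$ depended on $(n',\mu',\eta)$.\qed

\appendix
\section{Proofs of technical results}
\subsection{Proof of Lemma~\ref{le:approx}}
On a box with sides $h_i$, let $\mathcal L_i$ be Lagrange interpolation of degree $k_i$ in the $i$th variable, at equally spaced nodes. Its norm is bounded by a constant, and Taylor's formula gives $|f-\mathcal L_if|\le Ch_i^{\alpha_i}$ for $f\in\cF_\theta$. By telescoping,
$$|f-\mathcal L_1\cdots\mathcal L_jf|\le C\sum_{i\le j}h_i^{\alpha_i}.$$
Take $j=d_1$ and integrate against $e(y)$, using $\|e\|_1\le\|e\|_2\le1$. This proves the first claim for $\cF_\theta$. Passing to $\cF_\theta^+$ adds at most $Cn^{-3/4}$.

For the second claim, cut $W_t\times I$ into at most $C(t/s)^as^{-b}$ boxes with sides at most $(cs)^{1/\alpha_i}$, and take $j=d$. If $c$ is small, two elements of $\cF_\theta$ whose values at all nodes round to the same multiples of $cs$ are within $s$ of each other. We keep one element for each pattern of rounded values.\qed

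\subsection{Proof of Lemma~\ref{le:mass}}
Clearly $r\ge n^{-1/(2+b)}$. Let $c_0=1/(3+a+b)$ and $1/n\le s\le t\le n^{-c_0/2}$. Round the half-sides of $W_s$ down, and those of $W_t$ up, to powers of two. This gives $h\le h'$ in $\cH$, and by $(R_1)$
\begin{equation}\label{eq:doub}
\mu(W_s)\ge\mu_h(x)\ge(C\Lambda)^{-1}s^a\max\{1,\mu(W_t)t^{-a}\}.
\end{equation}
Taking $s=n^{-c_0}$ shows that $r\le n^{-c_0}$. Taking $s=r/2$, for which $n\mu(W_s)s^{2+b}<1$, gives the bound on $n\mu(W_t)$.

Finally take $t=r$ and $s=r^{1+\gamma}\ge n^{-3/4}$. By right-continuity, $n\mu(W_r)\ge r^{-2-b}$. So \eqref{eq:doub} gives $n\mu_h(x)\ge(C\Lambda)^{-1}r^{a\gamma-2-b}$, while $B_h(f)\le Cs$ by Lemma~\ref{le:approx}. This proves \eqref{eq:rho}. The last claim follows with $\gamma=\min\{1/2,c_1/(a+2)\}$.\qed

\subsection{Proof of Lemma~\ref{le:glue}}
Let $F=\chi_tf_1+(1-\chi_t)f_0$. In the directions of $y$, $F$ is a convex combination with constant coefficients, and there is nothing to prove. Consider a line in a direction $i\le d_1$ that meets $W_t\times I$ along a segment $\Delta$. Drop the index $i$, and put $H=t^{1/\alpha}$, $\e=s^{1/\alpha}\le H$ and $\beta=\alpha-k\in(0,1]$.

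Each point of $\Delta$ is an endpoint of a subinterval of $\Delta$ of length $\e$. On this subinterval, the Taylor polynomial of $g$ at that point is bounded by $C\e^\alpha$. By equivalence of norms on polynomials of degree $k$, we get $|g^{(j)}|\le C\e^{\alpha-j}$ on $\Delta$ for $j\le k$. The second claim follows by changing one coordinate at a time, using this bound with $j=1$ if $\alpha>1$ and the H\"older condition otherwise.

It also follows that $g^{(j)}$ is $\beta$-H\"older on $\Delta$ with constant $C\e^{k-j}$. Moreover $\chi_t^{(j)}$ is bounded by $CH^{-j}$ and is $\beta$-H\"older with constant $CH^{-j-\beta}$. For $m\le k$,
$$F^{(m)}=\big\{\chi_tf_1^{(m)}+(1-\chi_t)f_0^{(m)}\big\}+\sum_{j=1}^m\binom mj\chi_t^{(j)}g^{(m-j)}.$$
The sum vanishes outside the middle half of $\Delta$. It is bounded by $C\e/H$, and for $m=k$ it is $\beta$-H\"older with constant $C\e/H$. The term in braces is bounded by $L$ and equals $f_0^{(m)}$ outside $\Delta$. For $m=k$, its increment between any $z$ and any $z'\in\Delta$ is at most
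$$L|z-z'|^\beta+|\chi_t(z)-\chi_t(z')|\,|g^{(k)}(z')|\le\big(L+C(\e/H)^\beta\big)|z-z'|^\beta .$$
Since $\e/H=(s/t)^{1/\alpha}$, the first claim is proved.\qed

\subsection{Proof of Lemma~\ref{le:cube}}
Let $\theta'=(\alpha',L')\in Q$ and $f\in\cF_{\theta'}$. The integers $k_i$ are the same for $\theta$ and $\theta'$. With $\tau=n^{-2/\underline\alpha}$, set
$$\bar f(u,y)=\int_{[0,1]^{d_1}}f(u+\tau v,y)dv,\qquad f_\tau(u,y)=\int_I\bar f\big(u,(1-\tau)y+\tau v\big)dv .$$
Then $\|f_\tau-f\|_\infty\le C/n$. In direction $i$, the derivatives of $f_\tau$ up to order $k_i$ are bounded by $L_i'$. Write $\beta=\alpha_i-k_i$ and $\beta'=\alpha_i'-k_i$, so that $|\beta-\beta'|\le1/n$. The increment of the $k_i$th derivative over a distance $z$ is at most
$$L'_i\min\{2,\ z^{\beta'},\ z\tau^{\beta'-1}\}\le L'_i\max\{2^{1/\beta},\tau^{-1}\}^{1/n}z^\beta .$$
So $\|f_\tau\|_\theta\le1+C\ell/n$. The same bounds hold for $\bar f$ in the directions of $u$.

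Let $\psi$ be the density of $(1-\tau)U+\tau U'$, where $U,U'$ are independent and uniform on $I$. Then $\int_I|1-\psi|\le C\tau$. Hence the function
$$\zeta(u)=1-\int f_\tau(u,y)dy=\int\bar f(u,y)(1-\psi(y))dy$$
satisfies $\|\zeta\|_\theta\le C\tau$. Put $f_1=(1-\eta)(f_\tau+\zeta)+\eta$, where $\eta=C'\ell/n$. If $C'$ is large enough, $f_1$ is a conditional density, and $\|f_1\|_\theta\le1$ because $\|1\|_\theta<1$. Finally $\|f_1-f\|_\infty\le C\ell/n\le n^{-3/4}$.\qed

\subsection{Proof of Lemma~\ref{le:list}}
Fix $z$, and let $v=P(F\le z)$ and $A=Me^{-K}$. By the Cauchy--Schwarz inequality, $P_0(F\le z)\ge e^{-K}v^2$. Therefore
$$\P\big(\min_jF(Z_j)>z\big)\le e^{-Av^2}\le\frac1{1+Av^2}\le1-v+\frac1A .$$
The last inequality is equivalent to $(1-v)(v-Av^2)\le1/A$, which holds since $v-Av^2\le1/(4A)$. We conclude by integrating over $z\in[0,F_{\max}]$.\qed

\end{document}
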